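# Input-to-state stabilization of an ODE cascaded with a parabolic equation with unknown coefficients: the sharp cost of static linear feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ordinary differential equation (ODE) actuated through a reaction–diffusion equation whose time-invariant coefficients are unknown. The reaction coefficient satisfies $|b^{(n)}|\le R^{n+2}M_n$, where $M_0=1$ and $M_n/n!$ is nondecreasing and log-convex. The other two coefficients are bounded by $R^2$ and $R$. We ask when one static linear state feedback makes all these plants input-to-state stable (ISS) in the sup-norm with constant $\Gamma$, under internal, in-domain, Robin and Dirichlet disturbances. For every $\varepsilon>0$ and all large $R$, this is possible if $\sum_{n\le\log\Gamma}M_{n-1}/M_n\ge(\frac\pi4+\varepsilon)R$, and impossible if the sum is less than $(\frac\pi4-\varepsilon)R$. For analytic coefficients, the best constant is therefore $\exp\exp((\frac\pi4+o(1))R)$. For a class that is not quasi-analytic and large $R$, every such feedback leaves some plant unstable. The bound is attained by backstepping for the heat equation with a target damping that increases along the domain. Constant damping fails in this design for large $R$.

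## 1. Introduction

Backstepping stabilizes parabolic equations with space-varying coefficients [14], as well as ODEs driven through such equations [9]. Bi, Zheng and Zhu [2] recently treated the cascade
$$
\begin{aligned}
\dot X(t)&=AX(t)+Bu(0,t)+D(t),\\
u_t(z,t)&=u_{zz}(z,t)+b(z)u(z,t)+c(z)u(0,t)+f(z,t),\qquad 0<z<1,\\
u_z(0,t)&=qu(0,t)+d_0(t),\qquad u(1,t)=U(t)+d_1(t).
\end{aligned}\tag{1}
$$
They map the PDE to $w_t=w_{zz}-\lambda_0(z)w$ plus disturbance terms and obtain ISS in the sup-norm. A related system with known time-varying coefficients is studied in [3].

The controller of [2] needs no bound on the disturbances, but its kernel is computed from the exact $b$, $c$ and $q$. Its damping $\lambda_0$ may depend on $z$, although the stability proof uses only the minimum of $\lambda_0$. This suggests a question: *can the shape of $\lambda_0$ replace knowledge of the coefficients, and at what cost in the ISS estimate?*

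In finite dimensions, bounded strict-feedback uncertainty can be dominated by gains that increase toward the input [6]. For parabolic equations, large parametric uncertainty is usually handled by adaptation; see [15], and [7] for cascades. The closest limitation result we know is that of Karafyllis and Krstic [8]. They show that boundary feedback cannot assign the gain of a distributed disturbance, and that it tolerates nonlocal perturbations only up to a certain size. This does not decide the present question, where the uncertainty is real and time-invariant and every single plant is stabilizable by backstepping.

We answer the question for static linear state feedback, asymptotically in the size $R$ of the uncertainty class defined in Section 2. There are three contributions.

1. An explicit increasing $\lambda_0$ yields one backstepping law that makes the whole class ISS with constant $\Gamma$, provided $\sum_{n\le\log\Gamma}M_{n-1}/M_n\ge(\frac\pi4+\varepsilon)R$ (Theorem 5.1).
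2. No static linear feedback improves the constant $\frac\pi4$, even when $c=0$ and $q=0$ are known (Theorem 6.1).
3. A backstepping law for the nominal heat equation can stabilize the class only if $\max\lambda_0/\min\lambda_0\ge e^{(\pi/2-\varepsilon)R}$ (Theorem 6.1). This exponent is sharp for analytic coefficients.

Informally, at frequency $s=\zeta^2$ the feedback reads the state at a complex point that depends holomorphically on $\zeta$. This point must move from $0$ to $1$ as $|\zeta|$ grows, while staying close to the real axis. The number $\frac\pi4$ is the half-angle of the sector $\operatorname{Re}\zeta^2\ge0$.

Several classical ideas enter the proofs: transformation operators [10], the Borel transform [4], almost analytic extension [5], and the argument behind the Bernstein–Siciak theorem on separate analyticity [13]. Partial sums of $\sum M_{n-1}/M_n$ also govern Bang's quantitative theory of quasi-analytic functions [1, 11].

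Section 2 formulates the problem, Section 3 constructs the controller, and Section 4 treats well-posedness. Sections 5 and 6 prove the upper and lower bounds. Section 7 gives examples and Section 8 concludes.

**Notation.** The sup-norm on $[0,1]$ is $\|\cdot\|_\infty$. The state $\mathbf x=(X,u)$ lies in $\mathcal X=\mathbb R^N\times C[0,1]$, and the disturbance $\mathbf d=(D,f,d_0,d_1)$ lies in $\mathcal Y=\mathcal X\times\mathbb R^2$. Both spaces carry sum norms and are complexified when needed. We write $s=\zeta^2$, $\zeta=x+i\eta$ and $\Sigma=\{|\eta|\le x\}$.

Constants $C$ depend only on $A$, $B$, a fixed gain $K$ and a fixed parameter $\theta\in(0,\frac1{10}]$. The symbol $o(1)$ refers to $R\to\infty$ and is uniform in all other data, including the sequence $M$.

## 2. Problem Formulation

In (1), the controllable pair $(A,B)\in\mathbb R^{N\times N}\times\mathbb R^N$ is known. Throughout the paper,
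$$M_0=1,\qquad M_n=m_1\cdots m_n,\qquad m_1\ge1,\qquad m_n/n\ \text{is nondecreasing}.$$
In particular $m_n\ge n$. The choice $m_n=n$ gives analytic functions, and $m_n=n^\varsigma$ gives the Gevrey class of order $\varsigma$. Set
$$S(L)=\sum_{1\le n\le L}\frac1{m_n},\qquad 0\le L\le\infty .$$

For $R\ge1$, let $\mathcal U_R$ consist of the real triples $(b,c,q)\in C^\infty[0,1]\times C[0,1]\times\mathbb R$ with
$$\|b^{(n)}\|_\infty\le R^{n+2}M_n\quad(n\ge0),\qquad\|c\|_\infty\le R^2,\qquad|q|\le R .$$
After parabolic rescaling, the PDE lives on an interval of length $R$ and its coefficient bounds do not depend on $R$. We call $(0,0,0)$ the *nominal plant*.

A *static feedback* is a law
$$U(t)=\int_0^1k(y)u(y,t)\,dy+\alpha X(t),\qquad k\in L^\infty((0,1);\mathbb R),\quad\alpha\in\mathbb R^{1\times N}.\tag{2}$$
With $\ell(u)=u(1)-\int_0^1ku$ and $\mathcal L(X,u)=\ell(u)-\alpha X$, the boundary condition at $z=1$ reads $\mathcal L\mathbf x=d_1$.

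**Definition 2.1.** The closed loop (1), (2) is *ISS with constant* $\Gamma\ge1$ if there is $\sigma>0$ such that
$$\|\mathbf x(T)\|\le\Gamma\Big(e^{-\sigma T}\|\mathbf x_0\|+\sup_{0<t<T}\|\mathbf d(t)\|\Big)\tag{3}$$
for all $T>0$, $\mathbf x_0\in\mathcal X$ and $\mathbf d\in C([0,\infty);\mathcal Y)$. We denote by $\Gamma_*(R)\le\infty$ the infimum of the constants that one static feedback achieves on all of $\mathcal U_R$.

Let $\phi(\cdot,s)$ solve $\phi''+b\phi+c=s\phi$ with $\phi(0)=1$ and $\phi'(0)=q$. Put $p(s)=\det(sI-A)$ and $r(s)=\alpha\operatorname{adj}(sI-A)B$. The *characteristic function* of the closed loop is
$$\Delta(s)=\det\begin{pmatrix}sI-A&-B\\-\alpha&\ell(\phi)\end{pmatrix}=p(s)\ell(\phi)-r(s)=\mathcal L\big(\operatorname{adj}(sI-A)B,\ p(s)\phi\big).\tag{4}$$
Its zeros are the closed-loop eigenvalues, that is, the numbers $s$ for which the undisturbed loop has a nonzero solution $e^{st}\mathbf x_0$.

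## 3. Controller Design

Fix $K$ such that $p_K(s)=\det(sI-A-BK)$ is Hurwitz. Let $\lambda_0\in C^1[0,1]$ be positive, with minimum $\underline\lambda$ and maximum $\overline\lambda$. Define $F(\zeta)=\varphi(1,\zeta)$, where
$$\varphi''=(\zeta^2+\lambda_0)\varphi,\qquad\varphi(0)=1,\qquad\varphi'(0)=0 .$$
Let $\beta_j^2$ be the Neumann–Dirichlet eigenvalues of $-\partial_z^2+\lambda_0$. Hadamard's factorization and the min–max principle give
$$F(\zeta)=F(0)\prod_{j\ge1}\Big(1+\frac{\zeta^2}{\beta_j^2}\Big),\qquad\underline\lambda\le\beta_j^2-(j-\tfrac12)^2\pi^2\le\overline\lambda .\tag{5}$$
Comparing factors, we obtain
$$|F(\zeta)|\ge F(0)\ge1,\qquad|F(\zeta)|\ge\frac{|\cosh\zeta|}{\cosh\sqrt{\overline\lambda}}\qquad(\zeta\in\Sigma).\tag{6}$$

**Proposition 3.1.**

(i) *There is a measure $\nu=\delta_1+k_0(y)\,dy$ on $[0,1]$, with $0\le k_0\le\overline\lambda\cosh\sqrt{\overline\lambda}$, such that $F(\zeta)=\int\cosh(\zeta y)\,d\nu(y)$.*

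(ii) *The formula*
$$\mathcal L(X,u)=\int(u-K\Xi)\,d\nu,\qquad\Xi''=A\Xi+Bu,\quad\Xi(0)=X,\quad\Xi'(0)=0,\tag{7}$$
*defines a static feedback with $\|k\|_\infty+|\alpha|\le Ce^{2\sqrt{\overline\lambda}}$. For the nominal plant, $\Delta(s)=p_K(s)F(\zeta)$.*

*Proof.* Iterate the equation
$$\varphi(z,\zeta)=\cosh\zeta z+\int_0^z\frac{\sinh\zeta(z-y)}\zeta\,\lambda_0(y)\varphi(y,\zeta)\,dy .$$
The functions $\cosh\zeta z$ and $\zeta^{-1}\sinh\zeta z$ are the Laplace transforms of $\frac12(\delta_z+\delta_{-z})$ and $\frac12\mathbf 1_{[-z,z]}$. Hence $\varphi(z,\cdot)$ is the transform of an even positive measure on $[-z,z]$, of mass $\varphi(z,0)\le\cosh\sqrt{\overline\lambda}$. By the same equation, this measure is $\frac12(\delta_z+\delta_{-z})$ plus a density bounded by $\frac12\overline\lambda\cosh\sqrt{\overline\lambda}$. Folding it onto $[0,1]$ proves (i).

The bound in (ii) follows from (i). For $u=\cosh\zeta y$ and $X=(sI-A)^{-1}B$ we have $\Xi=X\cosh\zeta y$. Thus $u-K\Xi=(p_K/p)\cosh\zeta y$, and (4) gives the last assertion. ∎

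**Remark.** Law (7) is the backstepping law of [2], computed with $b=c=q=0$. Indeed, the transformation in [2] sends the pair $(X,u)$ just used to $w=(1-KX)\varphi$, so the two boundary functionals agree on these pairs. If $(\tilde k,\tilde\alpha)$ is the difference of the gains, then $\tilde\alpha(sI-A)^{-1}B$ is entire and hence zero. Controllability gives $\tilde\alpha=0$, and uniqueness of the cosine transform gives $\tilde k=0$.

We now choose $\lambda_0$. For $\tau>0$ let
$$\mathfrak n(\tau)=\sup_{j\ge1}\min\{j,\ j\tau/m_j\}.$$
This function is continuous and nondecreasing, while $\mathfrak n(\tau)/\tau$ is nonincreasing and at most $1$. Moreover, $\mathfrak n(m_j)=j$ and $\lfloor\mathfrak n(\tau)\rfloor=\#\{j:m_j\le\tau\}$.

Given $\varepsilon>0$, fix $\theta$ with $\frac\pi{4(1-5\theta)}\le\frac\pi4+\frac\varepsilon2$, and set
$$\gamma=\frac{\pi R}{4(1-5\theta)},\qquad n_0=\lceil R^4\rceil,\qquad Z=2Rm_{n_0},\qquad\mu_0=Z^{4N+4}.$$
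The damping is defined by
$$\lambda_0(z)=\mu(z)^2,\qquad\int_{\mu_0}^{\mu(z)}\frac{\mathfrak n(\tau)}{\tau^2}\,d\tau=\gamma z .\tag{8}$$
For $m_n=n$ we have $\mathfrak n(\tau)=\tau$, so that $\lambda_0(z)=\mu_0^2e^{2\gamma z}$.

To each $\zeta\in\Sigma$ with $|\zeta|\ge Z$ we attach an order $n$ and a radius $\rho$:
$$\tau_0=\frac{4|\zeta|}{5R},\qquad n=\lfloor\mathfrak n(\tau_0)\rfloor,\qquad\rho=\frac{(1-\theta)n}{R\tau_0}.$$
They satisfy
$$n\ge R^4,\qquad m_n\le\tau_0,\qquad\rho\le1,\qquad|\eta|\le0.8|\zeta|\le n/\rho\le0.9|\zeta| .\tag{9}$$

**Proposition 3.2.** *Let $R$ be large, and let $S(L)\ge(\frac\pi4+\varepsilon)R$ for some $L<\infty$.*

(i) *Equation (8) defines $\mu$ on $[0,1]$, and $\mu_1:=\mu(1)\le L/R$.*

(ii) *For $\zeta\in\Sigma$ with $|\zeta|\ge Z$, and for $\tau\ge0$,*
$$|F(\zeta\pm i\tau)|\le e^{(1-3\theta)\rho\min\{\tau,n/\rho\}}|F(\zeta)|,\qquad|F(\zeta+\tau)|\le e^{(1+\theta\rho/2)\tau}|F(\zeta)| .$$

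*Proof.* See Appendix A. ∎

## 4. Well-posedness Analysis

In this section the feedback (2) is arbitrary, $(b,c,q)\in\mathcal U_R$, and $P\ge2+R^2+\|k\|_\infty+|\alpha|$. Consider the reference system
$$\dot X=-X+D,\qquad u_t=u_{zz}-u+f,\qquad u_z(0)=u(0)+d_0,\qquad u(1)=d_1 .$$
Let $\mathbf x^0$ be its solution given by the Green function, and let $\mathcal G_0$ be its input-to-state map for zero initial data. The maximum principle gives
$$\|\mathbf x^0(T)\|\le C\Big(e^{-T/2}\|\mathbf x_0\|+\sup_{0<t<T}e^{-(T-t)/2}\|\mathbf d(t)\|\Big).\tag{10}$$

The closed loop is the reference system with input $\mathbf d+\mathcal P\mathbf x$, where
$$\mathcal P(X,u)=\Big((A+I)X+Bu(0),\ (b+1)u+cu(0),\ (q-1)u(0),\ \int_0^1ku+\alpha X\Big).$$
Put $\mathcal Q=\mathcal G_0\mathcal P$. A *solution* of (1), (2) is a function $\mathbf x\in C((0,\infty);\mathcal X)$, bounded on bounded intervals, with $\mathbf x=\mathbf x^0+\mathcal Q\mathbf x$. Classical solutions are solutions in this sense. No compatibility condition is imposed.

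**Theorem 4.1.** *For every $\mathbf x_0\in\mathcal X$ and every continuous $\mathbf d$, the closed loop has exactly one solution.*

*Proof.* Hats denote transfer functions. Work in the sector $|\arg(s+\frac12)|\le\frac{3\pi}4$ and put $\langle s\rangle=1+|s|$. The explicit Green function of $s+1-\partial_z^2$ shows that $\hat{\mathcal G}_0(s)$ has norm at most $C\langle s\rangle^{-1/2}$ on the inputs $D,f,d_0$. Its response to $d_1=1$ is bounded at $z$ by $C\exp(-\langle s\rangle^{1/2}(1-z)/C)$, and so has $L^1$-norm at most $C\langle s\rangle^{-1/2}$. The last component of $\mathcal P$ depends on $u$ only through $\int ku$. Consequently,
$$\|\hat{\mathcal G}_0\|\le C,\qquad\|\hat{\mathcal Q}\|\le CP,\qquad\|\hat{\mathcal Q}^2\|\le CP^2\langle s\rangle^{-1/2}.\tag{11}$$
Thus $\mathcal Q^2$ is convolution with a kernel of norm $O(t^{-1/2})$. The Volterra equation for $\mathbf x$ is therefore uniquely solvable by iteration. ∎

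Next consider the stationary problem
$$(sI-A)X-Bu(0)=D,\quad su-u''-bu-cu(0)=f,\quad u'(0)-qu(0)=d_0,\quad\mathcal L\mathbf x=d_1.\tag{12}$$
The two middle equations give $u=u(0)\phi+\tilde u$, where $\tilde u$ is their solution with $\tilde u(0)=0$. What remains is a linear system for $(X,u(0))$ with the matrix in (4). Hence, if $\Delta(s)\ne0$, problem (12) has a unique solution $\mathbf x=\hat{\mathcal G}(s)\mathbf d$.

**Proposition 4.2.** *Suppose that $\Delta(s)\ne0$ and $\|\hat{\mathcal G}(s)\|\le P$ for $\operatorname{Re}s\ge0$. Then (3) holds with a constant at most $P^C$ and a rate $\sigma\ge P^{-C}$.*

*Proof.* For $\operatorname{Re}s\ge0$ we have $(I-\hat{\mathcal Q})^{-1}=I+\hat{\mathcal G}\mathcal P$, which has norm at most $CP^2$. By (11) and Cauchy's estimate, $\hat{\mathcal Q}$ is $CP$-Lipschitz near the imaginary axis. A Neumann series extends the bound to $\operatorname{Re}s\ge-1/(CP^3)$. The bound also holds in the sector for $|s|\ge CP^4$, where $\|\hat{\mathcal Q}^2\|\le\frac12$.

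Hence, for some $\sigma=P^{-C}$, the function $\hat{\mathcal W}=\hat{\mathcal Q}^2(I-\hat{\mathcal Q})^{-1}$ is holomorphic on $\{\operatorname{Re}s\ge-2\sigma(1+|\operatorname{Im}s|)\}$, with norm at most $CP^4\langle s\rangle^{-1/2}$. Inverting the Laplace transform along the boundary of this region gives
$$\|\mathcal W(t)\|\le CP^4(\sigma t)^{-1/2}e^{-2\sigma t}.$$
The claim follows from (10) and the identity $\mathbf x=\mathbf x^0+\mathcal Q\mathbf x^0+\mathcal W*\mathbf x^0$. ∎

## 5. Stability Assessment

The first main result is the following.

**Theorem 5.1.** *For every $\varepsilon>0$ there is $R_\varepsilon$, depending only on $\varepsilon,A,B,K$, with the following property. Let $R\ge R_\varepsilon$, $1\le\Gamma<\infty$, and*
$$S(\log\Gamma)\ge\Big(\frac\pi4+\varepsilon\Big)R .$$
*Then the feedback (7), (8) makes every plant in $\mathcal U_R$ ISS with constant $\Gamma$ and a common decay rate.*

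Throughout this section $L=\log\Gamma$ and $R$ is large. For $\zeta\in\Sigma$ with $|\zeta|\ge Z$, define
$$\|a\|_\zeta=\sum_{j=0}^n\frac{\rho^j}{j!}\|a^{(j)}\|_\infty,\qquad\|g\|_*=\inf\big\{\|a\|_\zeta+\|h\|_\infty:\ g(y)=e^{\zeta y}a(y)+h(y)\big\},$$
where $a\in C^n[0,1]$ and $g,h\in C[0,1]$. The norm $\|\cdot\|_\zeta$ is submultiplicative, and $e^{-x}\|g\|_\infty\le\|g\|_*\le\|g\|_\infty$.

**Proposition 5.2.** *For these $\zeta$, one has $\big|\int g\,d\nu\big|\le C\rho^{-1}|F(\zeta)|\,\|g\|_*$.*

*Proof.* By (6), $|\int h\,d\nu|\le F(0)\|h\|_\infty\le|F(\zeta)|\,\|h\|_\infty$. It remains to treat $g=e^{\zeta y}a$ with $\|a\|_\zeta\le1$.

**Step 1: A Cauchy transform.** Put
$$G(\xi)=\frac1{F(\zeta)}\int e^{(\zeta+\xi)y}\,d\nu(y),\qquad\mathcal C(w)=\frac1{F(\zeta)}\int\frac{e^{\zeta y}}{w-y}\,d\nu(y).$$
The integral $\int e^{\zeta'y}d\nu$ is bounded by $F(0)$ if $\operatorname{Re}\zeta'\le0$, and by $2|F(\zeta')|+F(0)$ otherwise. By (5), $|F(\zeta-\tau)|\le|F(\zeta)|$ for $0\le\tau\le x$. Together with (6) and Proposition 3.2, this gives, for $\tau\ge0$,
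$$|G(\pm i\tau)|\le3e^{(1-3\theta)\rho\min\{\tau,n/\rho\}},\qquad|G(\tau)|\le3e^{(1+\theta\rho/2)\tau},\qquad|G(-\tau)|\le3 .$$

We have $\mathcal C(w)=\int e^{-w\xi}G(\xi)\,d\xi$ along any ray from $0$ on which $\operatorname{Re}\xi(w-y)>0$ for all $y\in[0,1]$. Let
$$\Omega=\{w:\ -\theta\rho<\operatorname{Re}w<1+\theta\rho,\ \ |\operatorname{Im}w|<(1-\theta)\rho\}.$$
Using one of the four coordinate rays for each side of $\Omega$, we get $|\mathcal C|\le C/\rho$ on $\partial\Omega$. If $|\operatorname{Im}w|=v\in(0,\rho)$, we use a vertical ray and split it at $\tau=n/\rho$. This gives
$$|\mathcal C(w)|\le Cv^{-1}e^{n(1-v/\rho)}.$$

**Step 2: Extension of $a$.** For $w\in\overline\Omega$ let $y_w$ be the nearest point of $[0,1]$, and put
$$\check a(w)=\sum_{j<n}a^{(j)}(y_w)\frac{(w-y_w)^j}{j!}.$$
This Lipschitz function extends $a$, and $|\check a|\le1$ because $|w-y_w|\le\rho$. It is holomorphic where $\operatorname{Re}w\notin[0,1]$. Elsewhere the sum for $\bar\partial\check a$ telescopes, so
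$$|\bar\partial\check a(w)|=\frac{|a^{(n)}(y_w)|\,v^{n-1}}{2(n-1)!}\le\frac n\rho\Big(\frac v\rho\Big)^{n-1}.$$

Represent $a(y)$ by the Cauchy–Pompeiu formula on $\Omega$ and integrate against $e^{\zeta y}d\nu$. By Step 1,
$$\frac{|\int e^{\zeta y}a\,d\nu|}{|F(\zeta)|}\le\int_{\partial\Omega}|\mathcal C|+\iint_\Omega|\bar\partial\check a|\,|\mathcal C|\le\frac C\rho+\frac{Cn}\rho\int_0^{1-\theta}\tau^{n-2}e^{n(1-\tau)}\,d\tau .$$
The last integrand is at most $e^2((1-\theta)e^\theta)^{n-2}$. Since $(1-\theta)e^\theta<1$, the right side is at most $C/\rho$. ∎

**Proposition 5.3.** *For every plant in $\mathcal U_R$ and every $\zeta\in\Sigma$, we have $\Delta(s)\ne0$. More precisely,*
$$|\Delta(s)|\ge1/C\quad\text{if }|\zeta|\le Z,\qquad|p(s)\phi(1,s)|\le Ce^{\mu_1}|\Delta(s)|\quad\text{if }|\zeta|\ge Z .$$

*Proof.* **Step 1: Low frequencies.** Let $|\zeta|\le Z$. By (4) and (7), $\Delta=\int V\,d\nu$ with $V=p\phi-K\Xi$, where $\Xi$ corresponds to the pair in (4). Note that $V(0)=p_K(s)$.

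Gronwall's inequality gives $Z|\phi|+|\phi'|\le CZe^{2Zy}$, and then $|V'|\le CZ^{2N+1}e^{2Zy}$. Thus
$$|V(y)-V(0)|^2\le CZ^{4N}(\cosh4Zy-1).$$
By (5), $\sum\beta_j^{-2}\le1/(2\mu_0)$, so $F(4Z)/F(0)\le e^{8Z^2/\mu_0}$. The Cauchy–Schwarz inequality for the probability measure $\nu/F(0)$ yields
$$|\Delta(s)/F(0)-p_K(s)|\le CZ^{2N+1}\mu_0^{-1/2}=C/Z .$$
The first bound follows, because $|p_K|$ is bounded below on $\operatorname{Re}s\ge0$.

**Step 2: Operator bounds.** From now on $|\zeta|\ge Z$. For $j\le n$ we have $M_j\le j!\,(m_n/n)^j$. By (9), $\|b\|_\zeta\le R^2\sum_j(1-\theta)^j$. Hence multiplication by $b$ has norm at most $R^2/\theta$ for $\|\cdot\|_*$.

Let $J_\lambda g(y)=\int_0^ye^{\lambda(y-z)}g(z)\,dz$. The identities
$$J_\zeta(e^{\zeta y}a)=e^{\zeta y}\int_0^ya,\qquad J_\zeta h=e^{\zeta y}\int_0^1e^{-\zeta z}h\,dz-\int_y^1e^{\zeta(y-z)}h\,dz$$
show that $\|J_\zeta\|_*\le2$.

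For $\lambda\in\{0,-\zeta\}$, let $\tilde a$ be the solution of $\tilde a'+(\zeta-\lambda)\tilde a=a$ with $\tilde a^{(n)}(0)=0$. Then
$$\|\tilde a^{(n)}\|_\infty\le\|a^{(n)}\|_\infty/x,\qquad|\zeta|\,\|\tilde a^{(j)}\|_\infty\le\|a^{(j)}\|_\infty+\|\tilde a^{(j+1)}\|_\infty\quad(j<n).$$
Summing with the weights $\rho^j/j!$ and using $n/\rho\le0.9|\zeta|$, we find $\|\tilde a\|_\zeta\le10\|a\|_\zeta/x$. Moreover,
$$J_\lambda(e^{\zeta y}a)=e^{\zeta y}\tilde a-\tilde a(0)e^{\lambda y},\qquad\|J_\lambda h\|_\infty\le\|h\|_\infty .$$
Hence $\|J_{-\zeta}\|_*\le C$. Iterating the identity for $\lambda=0$ and using $\|J_0^lh\|_\infty\le\|h\|_\infty/l!$, we also get
$$\|J_0^l\|_*\le2\sum_{i=0}^l\frac{(10/x)^i}{(l-i)!},\qquad\sum_{l\ge0}(1+|A|)^l\|J_0^l\|_*\le C.\tag{13}$$

**Step 3: High frequencies.** Put $g=\phi-\cosh\zeta y$. Then
$$g=\frac q\zeta\sinh\zeta y-\frac1{2\zeta}(J_\zeta-J_{-\zeta})(b\phi+c).$$
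Step 2 gives $\|g\|_*\le CR^2|\zeta|^{-1}(1+\|g\|_*)$. Since $|\zeta|\ge R^5$, it follows that $\|g\|_*\le CR^2/|\zeta|$.

For the pair $(0,g)$, the function in (7) is $\Xi=\sum_{i\ge0}A^iBJ_0^{2i+2}g$. Propositions 3.1 and 5.2, with (13) and (9), therefore give
$$\Big|\frac\Delta p-\frac{p_K}pF\Big|=|\mathcal L(0,g)|\le\frac{CR^2}{\rho|\zeta|}|F|\le\frac{CR^2}n|F|=o(1)|F| .$$
Since $p_K/p=1+o(1)$, we obtain $|\Delta|\ge\frac12|pF|>0$. The second bound follows from (6) and $|\phi(1,s)|\le2e^x$. ∎

*Proof of Theorem 5.1.* We show that $\|\hat{\mathcal G}(s)\|\le e^{C\mu_1}$ for $\operatorname{Re}s\ge0$.

For $|\zeta|\le Z$, Gronwall's inequality bounds $\phi$ by $Ce^{2Z}$, and the function $\tilde u$ following (12) by $Ce^{2Z}\|\mathbf d\|$. Since $Z\le\mu_1$, Cramer's rule and Propositions 3.1 and 5.3 give the bound.

For $|\zeta|\ge Z$, apply (11) with $k=0$ and $\alpha=0$. Then $\|\hat{\mathcal Q}^2\|\le CR^4/|\zeta|\le\frac12$, so the open-loop problem has a solution operator $\hat{\mathcal G}_1$ of norm at most $CR^2$. The vector $\mathbf e=\hat{\mathcal G}_1(0,0,0,1)$ equals $((sI-A)^{-1}B,\phi)/\phi(1)$. Hence
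$$\hat{\mathcal G}\mathbf d=\hat{\mathcal G}_1\mathbf d+\frac{p\,\phi(1)}\Delta\big(d_1-\mathcal L\hat{\mathcal G}_1\mathbf d\big)\mathbf e,$$
and Proposition 5.3 gives the bound again.

Proposition 4.2 now yields a common rate and an ISS constant at most $e^{C\mu_1}\le e^{CL/R}\le\Gamma$. ∎

**Remark.** Any decay rate $\sigma_0$ can be prescribed, with $R_\varepsilon$ then depending also on $\sigma_0$. Apply the theorem to $e^{\sigma_0t}\mathbf x$, that is, to $A+\sigma_0I$ and $b+\sigma_0$. Use $\sqrt{R^2+\sigma_0}$ in place of $R$ and $\varepsilon/2$ in place of $\varepsilon$.

## 6. Optimality Assessment

The second main result applies to all static feedbacks.

**Theorem 6.1.** *For every $\varepsilon>0$ there is $R_\varepsilon$, depending only on $\varepsilon$ and $A$, with the following property. Let $R\ge R_\varepsilon$. Suppose that, under a feedback (2), no plant $(b,0,0)\in\mathcal U_R$ has a closed-loop eigenvalue with positive real part.*

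(i) *Then $S(\infty)\ge(\frac\pi4-\varepsilon)R$.*

(ii) *If, in addition, the nominal closed loop is ISS with constant $\Gamma$, then $S(\log\Gamma)\ge(\frac\pi4-\varepsilon)R$.*

(iii) *If the feedback has the form (7), with any stabilizing $K$ and any positive $\lambda_0\in C^1[0,1]$, then $\overline\lambda/\underline\lambda\ge e^{(\pi/2-\varepsilon)R}$.*

We assume the hypothesis of the theorem throughout this section. The parameter $\theta$ is chosen at the end, and constants depend only on $A$ and $\theta$.

Write $\phi_b$ and $\Delta_b$ for the functions of Section 2 with $c=q=0$, allowing complex $b$. As $x\to+\infty$, we have $\phi_b(y,x^2)=(1+O(1/x))\cosh xy$, so
$$\Delta_b(x^2)\sim\tfrac12x^{2N}e^x.\tag{14}$$
In particular, $\Delta_b>0$ on $(0,\infty)$ whenever $(b,0,0)\in\mathcal U_R$.

For smooth $g$ define
$$|g|_y=\sum_{n\ge0}\frac{|g^{(n)}(y)|}{R^nM_n},\qquad\|g\|_R=\sup_{0\le y\le1}|g|_y .$$
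Both are submultiplicative, since $\binom njM_jM_{n-j}\le M_n$. If $b$ is real and $\|b\|_R\le R^2$, then $(b,0,0)\in\mathcal U_R$. We also have
$$|g|_y\le|g(y)|+|g'|_y/R,\qquad|g|_y\le2\max_{|w-y|\le2/R}|g(w)|,\tag{15}$$
the second bound being Cauchy's estimate for holomorphic $g$.

Let $\omega(\tau)=\log\max_n\tau^n/M_n=\sum_n\log^+(\tau/m_n)$. Then $\omega(\tau)\le\tau$. The terms of $\sum\tau^n/M_n$ at least halve at each step beyond $n=2\tau$. Hence, for real $\tau$,
$$\|e^{i\tau y}\|_R\le\min\big\{e^{|\tau|/R},\ (2|\tau|+2)e^{\omega(|\tau|/R)}\big\}.\tag{16}$$

Finally, let $E=[\,|A|+1,|A|+2\,]$, so that $p\ge1$ on $E$. Let $\Pi=\ell(1)p-r$, a polynomial of degree at most $N$. Then
$$\Delta_b=\Pi+p\,\ell(\phi_b-1).\tag{17}$$

The next proposition shows that the feedback must concentrate at $z=0$. It also shows that robustness to real coefficients forces some robustness to complex ones.

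**Proposition 6.2.** *Let $R$ be large.*

(i) *For $s\in E$ we have $\Pi(s)>0$. If $g(0)=g'(0)=0$, then $p(s)|\ell(g)|\le o(1)\,\Pi(s)\,\|g''\|_R$.*

(ii) *If $s\in E$ and $b$ is complex with $\|b\|_R\le3$, then $|\Delta_b(s)|\ge\Pi(s)/2$.*

(iii) *If $\operatorname{Re}s>0$, $|s|\ge1$, and $b$ is complex with $\|b\|_R<\operatorname{Re}s/(C|s|^2)$, then $\Delta_b(s)\ne0$.*

*Proof.* **Step 1: Proof of (i).** Let $\Phi(\tau)=(1-\tau^2)(\tau^4-3\tau^2+6)$. For real $\tau$,
$$\Phi(\tau)\le6-5\tau^2,\qquad\frac{\Phi''(\tau)}{\Phi(\tau)}=\frac{6(5\tau^2-3)}{\tau^4-3\tau^2+6},$$
and the last function has no real pole. Fix $\kappa\ge1$ and a real $g$ with $g(0)=g'(0)=0$ and $\|g''\|_R\le1$. Put
$$\psi(y)=7-\Phi(\kappa y),\qquad\phi_1(y)=\Phi(\kappa y)/6,\qquad\phi_2=\psi+\kappa^2g .$$

Since $\psi\ge1+5\kappa^2y^2$ and $|g|\le y^2/2$, estimate (15) gives $\|\kappa^2g/\psi\|_R\le\frac1{10}+C_\kappa/R$ once $R$ is large in terms of $\kappa$. A Neumann series then bounds $\|1/\phi_2\|_R$. Thus the real functions $b_i=s-\phi_i''/\phi_i$ satisfy $\|b_i\|_R\le C_\kappa\le R^2$.

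Also $\phi_i(0)=1$ and $\phi_i'(0)=0$, so $\phi_i=\phi_{b_i}(\cdot,s)$. As $6\phi_1+\phi_2=7+\kappa^2g$, we obtain
$$7\Pi(s)+\kappa^2p(s)\ell(g)=6\Delta_{b_1}(s)+\Delta_{b_2}(s)>0 .$$
Apply this to $0$ and to $\pm g$. Since $\kappa$ is arbitrary, (i) follows for real $g$. For complex $g$, take real and imaginary parts.

**Step 2: Proof of (ii).** Here $\phi_b$ and $\phi_b'$ are bounded by $C$. From (15) and $\phi_b''=(s-b)\phi_b$ we get $|\phi_b|_y\le C+CR^{-2}|\phi_b|_y$, and the same inequality holds for each partial sum of the series. Hence $\|\phi_b''\|_R\le C$. Now use (i) and (17).

**Step 3: Proof of (iii).** On $\operatorname{Re}s\ge0$ define
$$W(s)=\frac1{C_0}\int_E\log\Big|\frac{s+\tau}{s-\tau}\Big|\,d\tau,$$
with $C_0$ chosen so that $W\le1$. This function is continuous, is harmonic off $E$, and vanishes on the imaginary axis and at infinity. Moreover, $W(s)\ge\operatorname{Re}s/(C|s|^2)$ for $|s|\ge1$.

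Let $b_1,b_2$ be real with $\|b_i\|_R\le1$, and set $\Psi(\vartheta,s)=\Delta_{b_1+b_2\sin\vartheta}(s)$. This function is entire in both variables and periodic in $\vartheta$. We claim that it has no zero with $0\le\operatorname{Im}\vartheta<W(s)$.

Otherwise $W(s)-\operatorname{Im}\vartheta$ attains a positive maximum over the zeros with $\operatorname{Re}s\ge0$ and $\operatorname{Im}\vartheta\ge0$. Choose a maximizer $(\vartheta_*,s_*)$ with $\operatorname{Re}s_*$ largest. Then $\operatorname{Re}s_*>0$ and $\operatorname{Im}\vartheta_*<1$. The stability hypothesis gives $\operatorname{Im}\vartheta_*>0$ and $\Psi(\cdot,s_*)\not\equiv0$. Part (ii) gives $s_*\notin E$, because $|\sin\vartheta_*|<2$.

By the Weierstrass preparation theorem, the mean $\bar\vartheta(s)$ of the zeros of $\Psi(\cdot,s)$ near $\vartheta_*$ is holomorphic near $s_*$. The harmonic function $W-\operatorname{Im}\bar\vartheta$ has a local maximum at $s_*$, so it is locally constant. Every $s$ near $s_*$ then carries a maximizer, contrary to the choice of $s_*$. This proves the claim.

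If $\|b\|_R<W(s)$, write $b=b_1+i\tau b_2$ with $\tau=\|\operatorname{Im}b\|_R$, and take $\vartheta=i\operatorname{arsinh}\tau$. ∎

We now multiply $\ell$ and $r$ by one positive number so that $\max_E\Pi=1$. This changes neither the zeros of $\Delta_b$ nor the ratio $\Pi/\Delta_0$, and it multiplies the right side of (14) by a positive constant. Then
$$|\Pi(s)|\le C(1+|s|)^N,\qquad|\ell(g)|\le o(1)\|g''\|_R\quad\text{if }g(0)=g'(0)=0.\tag{18}$$

**Proposition 6.3.** *Let $R$ be large and $x\ge C$. Let $\zeta=x+i\eta$ and $\zeta'=x+i\eta'$ with $|\eta|,|\eta'|\le(1-\theta)x$. Then*
$$|\Delta_0(\zeta'^2)|\le e^{2\theta x}+x^C\,\Theta\,|\Delta_0(\zeta^2)|,\qquad\Theta=\exp\big(\omega(|\eta'-\eta|/R)+\omega(Cx/R^2)\big).$$

*Proof.* **Step 1: An entire cutoff.** Put $\Lambda=32x/\theta^2$ and
$$\chi(y)=\sqrt{\Lambda/\pi}\int_0^y\big(e^{-\Lambda(z-\theta)^2}-e^{-\Lambda\theta^2}\big)\,dz .$$
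Then $\chi(0)=\chi'(0)=0$. In the complex $2/R$-neighbourhood of $[0,1]$, the Gaussian bounds give, for $l\le2$,
$$
\begin{aligned}
|\chi^{(l)}|&\le x^Ce^{o(1)x}&&\text{everywhere},\\
|\chi^{(l)}|&\le e^{-7x}&&\text{if }\operatorname{Re}y\le\theta/2,\\
|(1-\chi)^{(l)}|&\le e^{-7x}&&\text{if }\operatorname{Re}y\ge3\theta/2 .
\end{aligned}\tag{19}
$$

Next insert (16) in
$$\sqrt{\Lambda/\pi}\,e^{-\Lambda z^2}=\frac1{2\pi}\int_{\mathbb R}e^{i\tau z-\tau^2/(4\Lambda)}\,d\tau .$$
For $|\tau|\ge8\Lambda/R$ use the first bound in (16), noting that $|\tau|/R\le\tau^2/(8\Lambda)$. For smaller $|\tau|$ use the second. This gives
$$\|\chi^{(l)}\|_R\le x^Ce^{\omega(8\Lambda/R^2)},\qquad l\le2.\tag{20}$$

**Step 2: A complex test coefficient.** Let $e_1(y)=e^{-2\zeta y}$ and
$$g=(1+e_1)^2\chi\,e^{i(\eta'-\eta)y},\qquad g_1=g''+2\zeta\tanh(\zeta y)\,g' .$$
The factor $1+e_1$ in $g'$ cancels the denominator of $\tanh\zeta y=(1-e_1)/(1+e_1)$. Hence $g$ and $g_1$ are linear combinations, with coefficients $O(x^2)$, of the functions $e_1^j\chi^{(l)}e^{i(\eta'-\eta)y}$ with $j,l\le2$.

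Now $|e_1|_y\le e^{-2xy+3x/R}$, which is at most $1$ for $y\ge\theta/4$. For $y\le\theta/4$, estimates (15) and (19) give $|e_1^j\chi^{(l)}|_y\le1$. With (16) and (20), we conclude that
$$\|g\|_R+\|g_1\|_R\le x^C\Theta .$$

For complex $\xi$ put $b=-\xi g_1/(1+\xi g)$. Since $\operatorname{Re}s\ge\theta x^2$, Proposition 6.2(iii) applies to $b$ whenever $|\xi|\le x^{-C}/\Theta$, with a larger $C$. Direct substitution gives $\phi_b(\cdot,s)=(1+\xi g)\cosh\zeta y$. Therefore
$$\Delta_0(s)+\xi\,p(s)\,\ell(g\cosh\zeta y)\ne0$$
on this whole disc of values of $\xi$. It follows that
$$|\ell(g\cosh\zeta y)|\le x^C\,\Theta\,|\Delta_0(s)|.\tag{21}$$

**Step 3: The remainder.** The function
$$h=\cosh\zeta'y-1-g\cosh\zeta y=\tfrac12(1-\chi)e^{\zeta'y}+\tfrac12e^{-\zeta'y}-1-\tfrac12(3e_1+3e_1^2+e_1^3)\chi e^{\zeta'y}$$
satisfies $h(0)=h'(0)=0$. By (15) and (19), $\|h''\|_R\le x^Ce^{(3\theta/2+o(1))x}$. Apply (17) at $\zeta'^2$, and bound its terms by (18) and (21). ∎

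*Proof of Theorem 6.1.* Let $H(\zeta)=\log|\Delta_0(\zeta^2)|$. It is subharmonic in $\mathbb C$ and harmonic in the interior of $\Sigma$. There we put
$$Y=\frac d{d\zeta}\log\Delta_0(\zeta^2)=H_x-iH_\eta .$$

**Step 1: Two frequencies.** By (17) and (18),
$$|\Delta_0(\zeta^2)|\le C(1+|\zeta|)^{2N}\big(1+o(1)|\zeta|^2e^{2|\zeta|}\big).\tag{22}$$
In particular $H\le3|\zeta|+C$. By (14), $H(x)/x\to1$ as $x\to\infty$.

Let $x_a$ be the largest $x$ with $H(x)\le3\theta x$. By (22), it exists for large $R$, and $x_a\to\infty$ as $R\to\infty$. Let $x_b$ be the first point beyond $x_a$ with $H(x_b)=(1-\theta)x_b$.

Let $x\ge x_a$. Proposition 6.3 with $\zeta'=x$ shows that $|\Delta_0(\zeta^2)|\ge2e^{2\theta x}$ for $|\eta|\le(1-\theta)x$. The term $e^{2\theta x}$ in that proposition can therefore be absorbed. For $|\eta|,|\eta'|\le(1-\theta)x$ we get
$$|H(x+i\eta')-H(x+i\eta)|\le\omega(|\eta'-\eta|/R)+\omega(Cx/R^2)+C\log x.\tag{23}$$

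**Step 2: Rescaling.** Let $\bar x$ be $x_a$ or $x_b$, and let $v_0$ be $3\theta$ or $1-\theta$, respectively. We claim that, as $R\to\infty$,
$$h_R(\zeta):=H(\bar x\zeta)/\bar x\longrightarrow v_0\operatorname{Re}\zeta\tag{24}$$
locally uniformly in the interior of $\Sigma$.

Take any sequence of weights and feedbacks satisfying the hypothesis, with $R\to\infty$. The functions $h_R$ are locally bounded above, and $h_R(1)=v_0$. By Harnack's inequality, a subsequence converges to a harmonic function $h$. By (23), $h_\eta=0$ on an open set. Hence $h$ is an affine function of $\operatorname{Re}\zeta$ throughout the sector.

It remains to show that its constant term vanishes. By Proposition 6.2(ii), there is $\zeta_*>0$ with $\zeta_*^2\in E$ and $H(\zeta_*)\ge-\log2$. Fix $\delta>0$ and consider the disc with centre $\zeta_*/\bar x$ and radius $\delta$. For large $R$, the function $4\delta-h_R$ is nonnegative on this disc. By subharmonicity, its mean is at most $4\delta+o(1)$.

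This disc contains the disc with centre $\delta/2$ and radius $\delta/4$, where $h_R$ is harmonic. Thus $0\le4\delta-h(\delta/2)\le64\delta$. Letting $\delta\to0$ proves (24).

In particular, $x_b\ge2x_a$ for large $R$, and $Y=v_0+o(1)$ on the segment from $\bar x$ to $\bar x+i(1-\theta)\bar x$.

**Step 3: The constant $\pi/4$.** Let $0<v\le1-\theta$. Integrate $Y(\zeta)/\zeta$ around the trapezoid with vertices $x_a$, $x_b$, $x_b(1+iv)$, $x_a(1+iv)$. Since $Y$ is real on the real axis, taking imaginary parts gives
$$\int_{x_a}^{x_b}\operatorname{Im}Y(x+ivx)\,\frac{dx}x=(1-4\theta)\arctan v+o(1).$$
Integrate over $1-2\theta\le v\le1-\theta$, and use $\partial_vH(x+ivx)=-x\operatorname{Im}Y$ and (23). The term $C\log x$ contributes $o(1)$, because $x_a\to\infty$. With $a_\theta=(1-4\theta)\arctan(1-2\theta)$, we obtain
$$\theta a_\theta-o(1)\le\int_{x_a}^{x_b}\frac{\omega(\theta x/R)+\omega(Cx/R^2)}{x^2}\,dx.\tag{25}$$

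Since $\int_m^\infty\tau^{-2}\log(\tau/m)\,d\tau=1/m$ and $m_n\ge n$, every $\lambda>0$ satisfies
$$\int_0^{x_b}\frac{\omega(\lambda x)}{x^2}\,dx\le\lambda S(\lambda x_b).$$
Inserting this bound in (25), or instead $\omega(\tau)\le\tau$, gives
$$S(\theta x_b/R)\ge(a_\theta-o(1))R,\qquad\log(x_b/x_a)\ge(a_\theta-o(1))R.\tag{26}$$
Fix $\theta$ with $a_\theta>\frac\pi4-\frac\varepsilon4$. The first inequality proves (i).

**Step 4: Proof of (ii).** For large real $s=x^2$, the nominal closed loop has the classical solution
$$u(z,t)=e^{st}\Big(1-\frac{\Pi(s)}{\Delta_0(s)}\cosh xz\Big),\qquad X(t)=(sI-A)^{-1}Bu(0,t),$$
with $f=se^{st}$ and all other disturbances zero. Divide (3) by $e^{sT}$ and let $T\to\infty$. This gives
$$|\Pi(x^2)|\cosh x\le2\Gamma x^2\Delta_0(x^2).$$

The polynomial $\Pi$ has degree at most $N$ and takes the value $1$ in $[0,x_b^2]$. By equivalence of norms after rescaling, $|\Pi(x^2)|\ge1/C$ at some $x\in[x_b/2,x_b]$. At this point $H(x)\le(1-\theta)x$, so $\theta x\le\log\Gamma+C\log x$. For large $R$ it follows that $\theta x_b\le4\log\Gamma$. Now (26) proves (ii).

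**Step 5: Proof of (iii).** Here $\Delta_0$ is a positive multiple of $p_KF$. Since $p_K$ is Hurwitz, it contributes between $0$ and $2N/x$ to $Y(x)$. By (5) and the partial fraction expansion of $\tanh$,
$$\frac x{\sqrt{x^2+\overline\lambda}}-o(1)\le Y(x)\le\frac x{\sqrt{x^2+\underline\lambda}}+o(1)\qquad(x\ge x_a).$$
By Step 2, $Y(x_a)=3\theta+o(1)$ and $Y(x_b)=1-\theta+o(1)$. Hence $\underline\lambda\le Cx_a^2$ and $\overline\lambda\ge x_b^2/C$. The second inequality in (26) proves (iii). ∎

## 7. Illustrative Results

The two theorems give explicit answers for the standard classes. Recall the Denjoy–Carleman theorem [12, Chapter 19]: the class defined by a log-convex sequence $M$ is quasi-analytic exactly when $\sum M_{n-1}/M_n=\infty$.

**Corollary 7.1.**

(i) *For $M_n=n!$,*
$$\lim_{R\to\infty}\frac{\log\log\Gamma_*(R)}R=\frac\pi4 .$$

(ii) *One has $\Gamma_*(R)<\infty$ for every $R$ if and only if the class is quasi-analytic.*

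(iii) *For $M_n=(n!)^\varsigma$ with $\varsigma>1$, the set $\{R:\Gamma_*(R)<\infty\}$ is bounded. Its supremum is asymptotic to $4/(\pi(\varsigma-1))$ as $\varsigma\downarrow1$.*

(iv) *For each integer $l\ge0$ there is $C_l$, depending only on $l$ and $A$, with the following property. For every static feedback there is a real smooth $b$ with $\|b\|_{C^l}\le C_l$ such that the closed loop with $c=q=0$ has an eigenvalue with positive real part.*

*Proof.* For (i), use $S(L)=\log L+O(1)$ in Theorems 5.1 and 6.1. For (ii), use the same theorems and the fact that $\mathcal U_R$ increases with $R$. For (iii), note that $S(\infty)\sim1/(\varsigma-1)$ and that the thresholds $R_\varepsilon$ do not depend on $M$. For (iv), take $m_n=n^2$ and one value of $R$ at which Theorem 6.1(i) applies and its conclusion fails. The corresponding functions $b$ form a bounded set in $C^l$. ∎

In case (i), the design is $\lambda_0(z)=\mu_0^2e^{2\gamma z}$, with $2\gamma/R$ as close to $\pi/2$ as desired. The exponent in Theorem 6.1(iii) is therefore sharp for analytic coefficients.

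## 8. Conclusion

A target damping that grows toward the actuator can replace knowledge of the PDE coefficients in (1). As $R\to\infty$, the uncertainty that static linear feedback tolerates with ISS constant $\Gamma$ is $(\frac4\pi+o(1))S(\log\Gamma)$, and backstepping attains this value. The cost is doubly exponential in $R$ even for analytic coefficients. The lower bounds concern laws of the form (2) and do not apply to dynamic, adaptive or nonlinear controllers.

## Appendix A. Proof of Proposition 3.2

**Step 1: Proof of (i).** Since $m_j\ge j$,
$$\int_1^L\frac{\mathfrak n(\tau)}{\tau^2}\,d\tau\ge\sum_{m_j\le L}\Big(\frac1{m_j}-\frac1L\Big)\ge S(L)-1 .$$
As $S(L)\le1+\log L$, we have $L\ge R$. The part of the integral over $[L/R,L]$ is at most $\log R$.

Put $\delta=n_0/m_{n_0}\le1$. We have $\mathfrak n(\tau)\le\min\{\tau,n_0\}$ for $\tau\le m_{n_0}$, and $\mathfrak n(\tau)\le\delta\tau$ for larger $\tau$. Hence
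$$\int_1^{\mu_0}\frac{\mathfrak n(\tau)}{\tau^2}\,d\tau\le\log n_0+1+(4N+4)\,\delta\log\frac{2Rn_0}\delta\le C\log R .$$
The integral from $\mu_0$ to $L/R$ is therefore at least $S(L)-C\log R\ge\gamma$. This proves (i).

**Step 2: Counting eigenvalues.** Let $\mathcal N(\tau)=\#\{j:\beta_j<\tau\}$ and $\varkappa(z)=\sqrt{(\tau^2-\lambda_0(z))_+}$. Both vanish for $\tau\le\mu_0$. For $\tau>\mu_0$ we claim that
$$\mathcal N(\tau)=\frac1\pi\int_0^1\varkappa\,dz+O(\log\mathfrak n(\tau)).\tag{27}$$
By Sturm's oscillation theorem, $\mathcal N(\tau)$ is the number of zeros of $\varphi(\cdot,i\tau)$ in $(0,1)$. Since $\varkappa$ is nonincreasing, $[0,1]$ splits into three intervals, some possibly empty.

- Where $\varkappa\ge\tau/\mathfrak n(\tau)$, define the Prüfer angle by $\tan\vartheta=\varkappa\varphi/\varphi'$. It satisfies $\vartheta'=\varkappa+\frac{\varkappa'}{2\varkappa}\sin2\vartheta$. The integral of the last term has modulus at most $\frac12\log\mathfrak n(\tau)$.
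- Where $0<\varkappa<\tau/\mathfrak n(\tau)$, we have $\tau/2\le\mu\le\tau$. By (8), this interval has length at most $\mathfrak n(\tau)/\tau$. It contributes at most $1$ to $\int\varkappa$, and it contains at most one zero by Sturm comparison.
- Where $\varkappa=0$, there is at most one zero.

This proves (27).

**Step 3: The logarithmic derivative.** Let $|\arg\zeta'|\le\arctan2$ and $|\zeta'|\ge|\zeta|/2$. By (5),
$$\frac{F'}F(\zeta')=\int_0^\infty\frac{2\zeta'\,d\mathcal N(\tau)}{\zeta'^2+\tau^2}=\int_0^\infty\frac{4\zeta'\tau\,\mathcal N(\tau)}{(\zeta'^2+\tau^2)^2}\,d\tau .$$
Insert (27). Since $\mathfrak n(\tau)\le(n+1)(1+\tau/\tau_0)$, the error term contributes at most $C\log(nR)/|\zeta|$. By (9), this is $o(1)\rho$. The main term is computed by the substitution $\tau^2=\mu^2+\varkappa^2$, which gives
$$\frac{F'}F(\zeta')=\int_0^1\frac{\zeta'\,dz}{\sqrt{\zeta'^2+\mu(z)^2}}+o(1)\rho.\tag{28}$$
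For $\zeta'\in\Sigma$ the integrand has modulus at most $1$. Integrating along $\zeta+[0,\tau]$ proves the second bound in (ii).

**Step 4: The vertical bound.** For $\operatorname{Im}\zeta'\ge0$, put $I(\mu)=\operatorname{Im}(1+\mu^2/\zeta'^2)^{-1/2}\ge0$. Rotating the ray of integration in $\int(1+w^2)^{-1/2}\,dw/w$ gives
$$\int_0^\infty I(\mu)\,\frac{d\mu}\mu=\arg\zeta' .$$

For $\mu\ge\tau_0$ we have $\mathfrak n(\mu)/\mu\le(n+1)/\tau_0$. For $\mu\le\tau_0$ we have $\mathfrak n(\mu)\le n+1$ and $I(\mu)\le C\mu^2/|\zeta|^2$. Hence, for $0\le\arg\zeta'\le\pi/4$, equation (8) gives
$$\int_0^1I(\mu(z))\,dz=\frac1\gamma\int_{\mu_0}^{\mu_1}I(\mu)\frac{\mathfrak n(\mu)}{\mu^2}\,d\mu\le\frac{n+1}{\gamma\tau_0}\Big(\frac\pi4+\frac C{R^2}\Big)=\Big(\frac{1-5\theta}{1-\theta}+o(1)\Big)\rho .$$

By (28), the derivative $\partial_{\eta'}\log|F(x+i\eta')|=-\operatorname{Im}(F'/F)$ has modulus at most $(1-3\theta)\rho$ for $0\le\eta'\le x$. Since $I\ge0$, it is at most $o(1)\rho$ for $x\le\eta'\le2x$.

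By symmetry we may assume $\eta\ge0$. For $\tau\le\eta$, integration gives
$$|F(\zeta\pm i\tau)|\le e^{(1-3\theta)\rho\tau}|F(\zeta)| .$$
For $\tau\ge\eta$, positivity of $\nu$ gives
$$|F(\zeta\pm i\tau)|\le F(x)\le e^{(1-3\theta)\rho\eta}|F(\zeta)| .$$
Since $\eta\le n/\rho$, the first bound in (ii) follows. ∎
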